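# EdgeWatch: Nearly Tight Accuracy–Communication Trade-offs for Edge-Cloud Continuous Learning with Well-Conditioned Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge-cloud systems keep a model current on drifting data streams by aggregating updates and offloading raw samples. This paper determines how much accuracy these operations can buy. We consider $U$ heterogeneous devices that serve models for $T$ steps and hear from the cloud only at aggregations. The global loss is smooth and satisfies the Polyak–Łojasiewicz inequality, gradient noise is sub-Gaussian at level $\sigma$, and the gradients have total variation at most $V$. Up to logarithmic and condition-number factors, we find the minimax dynamic regret as a function of three budgets: aggregations, offloaded samples, and single-device reports. Let $K=(UTV^2/\sigma^2)^{1/3}\ge1$. Over long horizons, and up to the same factors, centralized accuracy costs $UK^2$ transmissions if each round's length is chosen when the round starts. It costs $U^2K$ if aggregations can be triggered by the data but reports are unavailable, and $UK$ if devices can also report individually. Thus aggregation and offloading alone lose a factor of $U$ in the worst case, however they are tuned. The upper bounds are attained by EdgeWatch, a single-pass two-timescale algorithm that needs only a crude bound on $V$. The lower bounds allow unlimited computation and message length, and account for the information carried by silence.**

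## I. Introduction

Cameras, vehicles and phones produce data whose distribution changes while a model is in service. Keeping the model accurate requires pooling information across devices, and communication is scarce. A system designer usually has two controls. The devices can take part in a global aggregation, or they can offload raw samples.

Wang et al. [1] adapt the aggregation frequency to a resource budget for static data. The EdgeC3 framework of Lin et al. [2] considers continuous streams and manages both controls: it chooses the length of each aggregation round on a slow timescale and the offloading on a fast one. Both works optimize an upper bound on the training error. This leaves two basic questions open. What is the best accuracy that a communication budget permits under drift? Are aggregation and offloading enough to reach it?

The difficulty is that drift can come in short, weak bursts. Such a burst may be obvious in the pooled data and invisible to each device. No device then knows that it should request an aggregation. Frequent aggregation catches the burst, but pays for all $U$ devices at every check. An offloaded sample is cheap, but carries just one observation.

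We therefore also consider a third operation, a *report*, in which one device sends a summary of its recent data. Our results concern smooth Polyak–Łojasiewicz (PL) losses with sub-Gaussian gradient noise and gradient variation at most $V$, with models served on devices that hear from the cloud only at aggregations. In this introduction we suppress logarithmic and condition-number factors and write $K=(UTV^2/\sigma^2)^{1/3}\ge1$. There are three **technical contributions**.

First, we characterize the trade-off. With $R$ aggregations, $S$ offloaded samples and $M$ reports, the minimax dynamic regret, multiplied by the PL constant, is of order

$$
\Phi=V^2+\frac{TV^2}{K^2}+\frac{TV^2}{R^2}+\min\left\{\sigma V\sqrt{\frac TQ},\ \frac{TV^2}{R}\right\},\qquad Q=R+\frac{RS}{T}+M. \tag{1}
$$

The first two terms are the centralized rate. The third is the price of delivering few models, and the fourth is the price of noticing changes late. In $Q$, *an aggregation of all $U$ devices counts no more than one report*, unless data are also being offloaded. Table I lists the consequences.

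**TABLE I: Transmissions needed for centralized accuracy when $U\le K$ and $T\ge K\max\{K,U^2\}$.**

| Protocol class (offloading allowed) | Transmissions |
|---|---|
| Round length fixed at the start of each round | $UK^2$ |
| Event-triggered aggregation, no reports | $U^2K$ |
| Event-triggered aggregation with reports | $UK$ |

Second, we design EdgeWatch, which attains (1). Its slow timescale takes a gradient step when the aggregated gradient is statistically significant. Its fast timescale uses small random panels of devices to look for changes at every dyadic scale. The guarantee is independent of the dimension and needs no bound on the dissimilarity between devices.

Third, we prove the matching lower bounds. The main tool bounds the information in a transcript in which few devices speak, even when each device uses its data to decide whether to speak.

## II. Related Work

Three lines of research bear on our results.

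**Aggregation and offloading control.** The controllers in [1], [2] minimize convergence bounds, and the regret guarantee of [2] is measured in terms of such a bound. Kamp et al. [3] trigger averaging when local models diverge. Ganguly and Aggarwal [4] bound the dynamic regret of federated learning with convex losses, aggregating in every round. More recently, Sahu et al. [5] analyze periodic averaging in federated online learning, and Dorn et al. [6] optimize client-specific memory windows under drift. We know of no earlier matching bounds on dynamic regret as a joint function of aggregation, offloading and reporting budgets.

**Learning under drift.** Besbes et al. [7] study stochastic optimization under a variation budget. The closest statistical result is by Baby and Wang [8], who build on Donoho and Johnstone [9]. They show that forecasting one noisy scalar sequence of total variation $V$ has minimax squared error $\tilde\Theta(T^{1/3}V^{2/3}\sigma^{4/3}+V^2)$, apart from initialization terms. With $\sigma^2/U$ in place of $\sigma^2$, this is the centralized part of (1). We borrow their idea of restarting when Haar-type statistics reveal variation. Our concern is what happens when those statistics cannot be computed centrally.

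**Distributed monitoring and inference.** Signalling with probability proportional to a local change is an idea from randomized distributed counting [10], [11]. Communication-efficient change detection is studied in [12]–[14], with criteria such as detection delay and false alarms. Staggering sensors in time is known to help in target tracking [15]. Barnes et al. [16] use Fisher information to analyze protocols with a limited number of bits. We follow that approach, but our messages have unlimited length and the constraint is on the number of speakers.

## III. System Model

We write $[X]=\{1,\dots,X\}$. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences.

### A. System architecture

There are $U\ge2$ devices and a cloud, with shared randomness. In step $t\in[T]$, device $u$ serves a model $w_{u,t}\in\mathbb R^d$ and then receives a sample $z_{u,t}\sim P_{u,t}$. The distributions are fixed in advance and the samples are independent. Three operations may follow, in this order.

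*1) Offloading:* Some devices forward their current sample to the cloud. Which devices do so is determined by the shared randomness and earlier broadcasts.

*2) Reporting:* Any device may send a message to the cloud. Both the message and the decision to send it may depend on everything the device knows.

*3) Aggregation:* All devices upload a message and the cloud broadcasts a reply. This happens at most once per step, and it is the only way devices receive information.

In a **triggered** protocol, the cloud or any device may call an aggregation at any step. In a **scheduled** protocol, the time of each aggregation is fixed at the preceding one, and the first is fixed in advance. Choosing a round's length at its start, as in [2], is a scheduled rule.

A protocol has budget $(R,S,M)$ if every run uses at most $R$ aggregations, $S$ offloaded samples and $M$ reports. The budgets are integers with $1\le R\le T$ and $S,M\ge0$. We count $UR+S+M$ *transmissions*. Computation and message length are unrestricted, although our algorithm sends essentially one vector per message.

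### B. Continuous training on drifting streams

For a differentiable loss $f$, let

$$
F_{u,t}(w)=\mathbb E f(w,z_{u,t}),\qquad F_t=\frac1U\sum_uF_{u,t},\qquad F_t^*=\min_wF_t(w).
$$

Accuracy is measured by the dynamic regret of the served models:

$$
\mathrm{Reg}=\frac1U\sum_{u=1}^U\sum_{t=1}^T\big(F_t(w_{u,t})-F_t^*\big).
$$

## IV. Problem Formulation and Analysis

### A. Problem formulation

**Assumption 1.** *Each $F_t$ is $\beta$-smooth, attains its minimum, and satisfies $\|\nabla F_t(w)\|^2\ge2\mu(F_t(w)-F_t^*)$ for all $w$. We write $\kappa=\beta/\mu\ge1$.*

**Assumption 2.** *For all $u,t,w$, the noise $\xi=\nabla f(w,z_{u,t})-\nabla F_{u,t}(w)$ has mean zero and $\mathbb E\exp(\|\xi\|^2/4\sigma^2)\le2$, where $\sigma>0$.*

**Assumption 3.** *With $v_{u,t}=\sup_w\|\nabla F_{u,t+1}(w)-\nabla F_{u,t}(w)\|$ and $v_t=\frac1U\sum_uv_{u,t}$,*

$$
\|\nabla F_1(0)\|+\sum_{t<T}v_t\le V,\qquad\text{where } V\ge\sigma/\sqrt{UT}.
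$$

Assumption 1 includes smooth strongly convex losses and concerns only the global loss. The lower limit on $V$ says that $K\ge1$. We will often use the identity $TV^2/K^2=K\sigma^2/U$.

Let $\mathcal R_{\rm trig}$ and $\mathcal R_{\rm sch}$ be the minimax values of $\mathbb E\,\mathrm{Reg}$ under these assumptions, over triggered and scheduled protocols with budget $(R,S,M)$.

### B. Minimax bounds

Fix any known $\bar V\ge V$. For a sufficiently large absolute constant $C_0$, put

$$
L=\lceil C_0\log(2\kappa UT\bar V/\sigma)\rceil,\qquad\Lambda=\log(2U).
$$

**Theorem 1.** *Under Assumptions 1–3, with $\Phi$ as in (1) and $\Phi_{\rm sch}=TV^2/K^2+TV^2/R$,*

$$
\frac{c\,\Phi}{\sqrt\Lambda}\le\mu\mathcal R_{\rm trig}\le C\kappa^2L^{10}\Phi,\qquad
c\,\Phi_{\rm sch}\le\mu\mathcal R_{\rm sch}\le C\kappa^2L^{10}\Phi_{\rm sch}.
$$

*The upper bounds hold in every dimension, for algorithms that depend on $\bar V$ and $\mu$ only through $L$ and are not given $V$. The lower bounds hold for one-dimensional quadratic losses with Gaussian data.*

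Section V proves the upper bounds and Section VI the lower bounds.

**Corollary 1.** *Suppose also that $U\le K$ and $T\ge K\max\{K,U^2\}$, as holds for all large $T$ when $U,V,\sigma$ are fixed. A protocol whose worst-case expected regret is at most $A\,TV^2/(\mu K^2)$, where $A\ge1$, needs a transmission budget of at least*

1. *$cUK^2/A$ if it is scheduled;*
2. *$cU^2K/(A^2\Lambda)$ if it is triggered and $M=0$;*
3. *$cUK/\sqrt A$ in general.*

*Conversely, $A=C\kappa^2L^{10}$ is attainable in these classes with $O(UK^2)$, $O(U^2K)$ and $O(UK)$ transmissions, respectively.*

*Proof.* Dividing (1) by $TV^2/K^2$ gives

$$
\frac{K^2}{T}+1+\frac{K^2}{R^2}+\min\left\{\sqrt{\frac{UK}{Q}},\frac{K^2}{R}\right\}. \tag{2}
$$

For the upper bounds, take $S=0$ and $(R,M)=(\lceil K^2\rceil,0)$, $(\lceil UK\rceil,0)$ or $(\lceil K\rceil,\lceil UK\rceil)$.

Item 1 follows from $\Phi_{\rm sch}$, and item 3 from the third term of (2). Since $K^2/R\ge UK/Q$, the last term of (2) forces $Q\ge cUK/(A^2\Lambda)$. If $M=0$, then either $S\ge T\ge U^2K$ or $Q\le2R$. This gives item 2. ∎

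Expression (2) also gives the exchange rate between the two controls of [2]. In the regime of Corollary 1, suppose there are no reports and a fraction $\varrho=S/(UT)\le1$ of the data is offloaded. Up to the suppressed factors, centralized accuracy then takes

$$
R\approx\frac{K}{\varrho+1/U}
$$

aggregations. Offloading starts to help only once the system forwards about one sample per step.

### C. Algorithmic challenges

*1) Unknown duration:* Short bursts call for frequent checks by a few devices, while long, weak bursts call for rare checks by many. The budget must cover every scale.

*2) Heterogeneity:* A few devices' gradients say little about the global gradient. Differences in time remove the static offsets, but a random panel can still miss drift concentrated on a few devices.

*3) Hard budgets:* The number of alarms depends on the unknown drift, yet the budget must hold in every run.

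## V. Two-Timescale Online Algorithm Design

If $R<8L^3$, we serve $w=0$ throughout. Since $\|\nabla F_t(0)\|\le V$, the regret is at most $TV^2/(2\mu)\le32L^6TV^2/(\mu R^2)$, which suffices. Assume from now on that $R\ge8L^3$. Let $\tau$ be the smallest power of two that is at least $2T/R$. Then $2\le\tau\le4T/R$ and $\log_2\tau+1\le L$.

EdgeWatch divides time into *epochs*. During an epoch all devices serve the same model $w$, initially $0$, and compute one stochastic gradient at $w$ per sample. The steps of an epoch have *ages* $1,2,\dots$.

For a power of two $n$, a *block* of size $n$ is a set of ages $\{(j-1)n+1,\dots,jn\}$. It is a *first* block if $j=1$. For any other block $I$, let $I^-$ be the preceding block of the same size. Let $G_{u,I}$ be the mean of device $u$'s stochastic gradients over $I$, and define

$$
G_I=\frac1U\sum_uG_{u,I},\qquad a_n=\sigma\sqrt{L/n},\qquad\bar a_n=a_n/\sqrt U.
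$$

Epochs are grouped into *phases* $j=0,\dots,L-1$. Phase $j$ uses the threshold $\theta=\theta_j$ and lasts for $E_j$ epochs, where

$$
\theta_j=\frac{2^j\sigma}{\sqrt{UT}},\qquad E_j=\min\{4^j,\lfloor R/(2L^2)\rfloor\}.
$$

If all phases are used up, the model is frozen and communication stops.

### A. Longer-timescale control: aggregating and updating

An aggregation is scheduled at every age that is a power of two or a multiple of $\tau$. Each device uploads the sum of its gradients in the current epoch.

Call a block *audited* if it is a first block or has size at least $\tau$. When an audited block $I$ of size $n$ ends, the cloud can compute $G_I$ from the uploads. It tests whether

$$
\|G_I\|>4\bar a_n+\theta. \tag{3}
$$

If (3) holds for some such block, the cloud picks one, takes the *gradient step* $w\leftarrow w-G_I/\beta$, and ends the epoch.

### B. Finer-timescale control: reporting and offloading

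Every block $I$ that is not audited is *monitored*. For such a block, of size $n<\tau$, device $u$ forms $D_{u,I}=G_{u,I}-G_{u,I^-}$. Let $Y_{u,I}$ be the projection of $D_{u,I}$ onto the ball of radius $2a_n$ about the origin, and let

$$
e_{u,I}=\|D_{u,I}-Y_{u,I}\|=(\|D_{u,I}\|-2a_n)_+.
$$

We write $D_I,Y_I,e_I$ for the averages over all devices.

**Large local changes.** When $I$ ends, device $u$ raises an alarm, independently of the others, with probability

$$
\min\{1,\ Le_{u,I}/(U\theta)\}. \tag{4}
$$

**Small widespread changes.** The shared randomness assigns to $I$ a *panel* of

$$
m_n=\left\lfloor\frac{Mn}{LT}\right\rfloor+\left\lfloor\frac{S}{2LT}\right\rfloor
$$

devices, drawn uniformly with replacement. Those counted by the first term report $Y_{u,I}$. The others offload their samples throughout $I^-\cup I$, and the cloud computes their $Y_{u,I}$. Panels and alarm coins are drawn independently for each block and each possible starting time of an epoch.

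Let $\hat Y_I$ be the panel average if $m_n\ge L$, and zero otherwise. The cloud raises an alarm if

$$
\|\hat Y_I\|>b_n+2\bar a_n+\theta,\qquad b_n=\frac{2a_n}{\sqrt{\max\{1,m_n/L\}}}. \tag{5}
$$

Any alarm calls an aggregation and ends the epoch. The model changes only through (3).

> **Algorithm 1: Procedure in the cloud, in each step**
> 1. Collect panel data and apply (5) to the monitored blocks ending now.
> 2. Aggregate if an aggregation is scheduled or an alarm was raised.
> 3. If an audited block ending now satisfies (3), take one gradient step.
> 4. After a gradient step or an alarm, start a new epoch, advancing the phase if it is complete.
> 5. If aggregating, broadcast $w$, the phase, and whether a new epoch starts.

> **Algorithm 2: Procedure at device $u$, in each step**
> 1. Serve $w$, receive a sample, and update the gradient sums.
> 2. Offload or report as the panels require.
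> 3. Apply (4) to the monitored blocks ending now.
> 4. At an aggregation, upload the epoch's gradient sum and receive the broadcast.

Switching off the finer timescale gives a scheduled protocol, which we use for the bound on $\mathcal R_{\rm sch}$.

### C. Theoretical analysis

Let $w_t$ be the common model and $g_t=\nabla F_t(w_t)$. For an interval $I$ within an epoch, let $g_I$ be the mean of $g_t$ over $I$. Let $v(I)$ be the sum of $v_t$ over all $t$ with $t,t+1\in I$. Then $\|g_t-g_{t'}\|\le v(I)$ for $t,t'\in I$.

**Lemma 1.** *EdgeWatch respects the budget in every run. Moreover, $b_n\le\Gamma/n$ for $n<\tau$, where $\Gamma=11L^{3/2}\sigma\sqrt{T/Q}$.*

*Proof.* At most $T/\tau\le R/2$ aggregations occur at ages divisible by $\tau$. Each epoch has at most $L$ others, and there are at most $R/(2L)$ epochs.

There are at most $L$ monitored sizes. At most $T/n$ blocks of size $n$ are completed, so each size uses at most $M/L$ reports. Each step belongs to at most two windows $I^-\cup I$ of a given size, so each size uses at most $S/L$ offloaded samples.

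Finally, $n\le4T/R$ and $m_n+2\ge(S+Mn)/(2LT)$ give

$$
\frac{nQ}{4T}\le1+\frac{S+Mn}{T}\le7L^2\max\{1,m_n/L\}.
$$

Substituting this into (5) bounds $b_n$. ∎

We use the following consequence of [17, Theorem 2.1]. If $\xi_1,\dots,\xi_k$ are Euclidean martingale differences with $\mathbb E[\exp(\|\xi_i\|^2/\varsigma^2)\mid\text{past}]\le e$, then for $x\ge1$,

$$
\Pr\Big(\big\|\textstyle\sum_i\xi_i\big\|>C\varsigma\sqrt{kx}\Big)\le e^{-x}. \tag{6}
$$

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-(UT)^{-6}$ on which the following hold.*

*(a) On every interval of $n$ steps, each device's mean gradient noise has norm at most $a_n$, and the mean over all devices has norm at most $\bar a_n$.*

*(b) Every completed monitored block $I$ of size $n$ satisfies $\|\hat Y_I-Y_I\|\le b_n$. If also $e_I\ge\theta$, some device raises an alarm.*

*(c) In each phase, the number of device alarms is at most $L$ plus twice the sum of the probabilities (4) used in that phase.*

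*Proof.* The noises at the served models, ordered by time and then by device, are martingale differences. By (6), each statement in (a) fails with probability at most $e^{-cL}$.

For (b), fix a starting time and a block. Condition on the history before that time and on all samples. The vectors $D_{u,I}$ that would result if an epoch started then and lasted through $I$ are now fixed, and the panel and coins are independent of them. If $m_n<L$, the error is at most $2a_n=b_n$. Otherwise, apply (6) to the centered panel vectors, whose norms are at most $4a_n$. The failure probability is at most $e^{-cL}$. If $e_I\ge\theta$, either some probability in (4) equals one or their sum is at least $L$. So no alarm occurs with probability at most $e^{-L}$.

For (c), a Bernoulli variable $X$ of mean $p$ satisfies $\mathbb Ee^{X-2p}\le1$. The exponential of $\sum(X-2p)$ over the coins of a phase is therefore a supermartingale. By Markov's inequality, (c) fails in that phase with probability at most $e^{-L}$.

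A union bound over these $O(UT^2+L)$ events completes the proof when $C_0$ is large. ∎

The next lemma charges the gradient steps to the drift.

**Lemma 3.** *On $\mathcal G$, we have $\|g_t\|\le7\sqrt\kappa\,V$ for all $t$, and the vectors used in gradient steps satisfy $\sum\|G_I\|\le35\kappa V$. In addition, $\mu\,\mathbb E[\mathrm{Reg}\cdot\mathbf 1_{\mathcal G^c}]\le C(V^2+\sigma^2/U)$.*

*Proof.* Put $\phi_t(w)=\sqrt{2\mu(F_t(w)-F_t^*)}$. Assumption 1 gives

$$
\phi_t(w)\le\|\nabla F_t(w)\|\le\sqrt\kappa\,\phi_t(w).
$$

The PL inequality also implies that $F_t$ has a minimizer within distance $\phi_t(w)/\mu$ of $w$ [18, Theorem 2 and Appendix A].

*Effect of drift.* Take such a minimizer $w'$ for $F_{t+1}$. Since $F_{t+1}-F_t$ is $v_t$-Lipschitz,

$$
F_{t+1}(w)-F_{t+1}^*\le F_t(w)-F_t(w')+v_t\|w-w'\|.
$$

Hence $\phi_{t+1}^2\le\phi_t^2+2v_t\phi_{t+1}$, which gives

$$
\phi_{t+1}(w)\le\phi_t(w)+2v_t. \tag{7}
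$$

*Effect of a gradient step.* Suppose an epoch $\mathcal E$ ends at time $t$ with a step using $G=G_I$. Let $\varepsilon=\|G-g_t\|$, and let $\phi,\phi_+$ be the values of $\phi_t$ before and after the step. Smoothness gives

$$
\phi_+^2\le\phi^2+(\varepsilon^2-\|g_t\|^2)/\kappa. \tag{8}
$$

In particular, $\phi_+\le\phi+\varepsilon$. On $\mathcal G$, test (3) ensures $\varepsilon\le v(\mathcal E)+\|G\|/4$.

If $v(\mathcal E)\le\|G\|/8$, then $\|g_t\|\ge5\|G\|/8$ and $\varepsilon\le3\|g_t\|/5$. By (8) and $\phi\le\|g_t\|$,

$$
\phi-\phi_+\ge\frac{8\|g_t\|}{25\kappa}\ge\frac{\|G\|}{5\kappa}.
$$

Otherwise $\|G\|<8v(\mathcal E)$ and $\varepsilon\le3v(\mathcal E)$. In both cases,

$$
\phi_+\le\phi+5v(\mathcal E)-\|G\|/(5\kappa).
$$

Sum this inequality and (7), starting from $\phi_1(0)\le\|\nabla F_1(0)\|$. This gives $\phi_t(w_t)\le7V$ and $\sum\|G_I\|\le35\kappa V$.

*The event $\mathcal G^c$.* Let $\bar\xi_t$ be the gradient noise at time $t$, averaged over devices. In every run, $\varepsilon\le v(\mathcal E)+\sum_{t\in\mathcal E}\|\bar\xi_t\|$. Thus $\max_t\phi_t(w_t)\le3V+\sum_t\|\bar\xi_t\|$, and the right side has $L^4$ norm at most $3V+CT\sigma$. By Cauchy–Schwarz,

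$$
\mu\,\mathbb E[\mathrm{Reg}\cdot\mathbf 1_{\mathcal G^c}]\le T(3V+CT\sigma)^2(UT)^{-3}\le C(V^2+\sigma^2/U).\qquad∎
$$

**Lemma 4.** *Let $\theta_*=400\kappa L^4V(1/K+1/R)$. On $\mathcal G$, the algorithm never freezes, its threshold is at most $2\theta_*$, and its number of epochs $N$ satisfies $N\sigma^2/U\le6T\theta_*^2$.*

*Proof.* We count the epochs ended by the algorithm in a phase with threshold $\theta$. By Lemma 3 and (3), at most $35\kappa V/\theta$ end with a gradient step.

For a completed monitored block $I$, put $J=I^-\cup I$. Lemma 2(a) shows that $e_{u,I}$ is at most device $u$'s variation over $J$. Therefore

$$
e_I\le v(J),\qquad\|Y_I\|\le\|D_I\|+e_I\le2v(J)+2\bar a_n.
$$

By Lemma 2(b), a cloud alarm implies $v(J)>\theta/2$. Since $J$ lies within the epoch, at most $2V/\theta$ epochs end this way.

The values $v(J)$ sum to at most $2V$ for each block size. The probabilities (4) thus sum to at most $2L^2V/\theta$, and there are at most $4L^2V/\theta+L$ device alarms. Altogether, at most $41\kappa L^2V/\theta+L$ epochs are ended in the phase.

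Let $j$ be the first index with $\theta_j\ge\theta_*$. Since $\theta_0=V/K^{3/2}\le\theta_*$, we have $\theta_j\le2\theta_*$. Since $\theta_*/\theta_0\le800\kappa L^4V\sqrt{UT}/\sigma$, we also have $j\le L-1$ when $C_0$ is large. In phase $j$, fewer than

$$
\frac{\min\{K,R\}}{8L^2}+L
$$

epochs are ended. This quantity is at most $R/(4L^2)\le\lfloor R/(2L^2)\rfloor$, because $R\ge8L^3$. It is also at most $4^j$, because $4^j=K^3\theta_j^2/V^2\ge400^2L^8K$. Hence phase $j$ is never completed, and

$$
N\le\sum_{i\le j}4^i\le\frac43\cdot\frac{UT(2\theta_*)^2}{\sigma^2}.\qquad∎
$$

Call a block *certified* if it ends strictly before the last step of its epoch. Its tests caused neither an alarm nor a gradient step.

**Lemma 5.** *On $\mathcal G$, every certified block $I$ of size $n$ satisfies*

$$
\|g_I\|\le26(\Gamma/n+\bar a_n+L\theta).
$$

*If $I$ is also audited, then $\|g_I\|\le5\bar a_n+\theta$.*

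*Proof.* The audited case follows from (3) and Lemma 2(a). For a certified monitored block, Lemma 2(b) gives $e_I<\theta$. Together with (5), this yields

$$
\|g_I-g_{I^-}\|\le\|\hat Y_I\|+b_n+e_I+2\bar a_n\le2b_n+4\bar a_n+2\theta. \tag{9}
$$

Let $A_n$ be the largest $\|g_I\|$ among the epoch's certified blocks of size $n$, or zero if there are none. Consider $n<\tau$.

An even-numbered certified block is the right half of a certified block of size $2n$. Its mean differs from that block's mean by $(g_I-g_{I^-})/2$. An odd-numbered block is either a first block, which is audited, or follows an even-numbered one. Thus (9) gives

$$
A_n\le A_{2n}+3b_n+6\bar a_n+3\theta.
$$

Iterate up to $A_\tau\le5\bar a_\tau+\theta$, use $b_n\le\Gamma/n$, and sum the geometric series. ∎

*Proof of the upper bounds in Theorem 1.* We have $2\mu\,\mathrm{Reg}\le\sum_t\|g_t\|^2$. By Lemma 3 and $\sigma^2/U\le TV^2/K^2$, it suffices to bound this sum on $\mathcal G$.

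In an epoch of length one, either $\|g_t\|\le5\bar a_1+\theta$, or a gradient step is taken and $\|g_t\|\le\frac54\|G_I\|$. By Lemmas 3 and 4, these epochs contribute at most $C(LT\theta_*^2+\kappa^2V^2)$.

For longer epochs we count the steps with a large gradient. Fix $\lambda\ge\lambda_0=156L\theta_*$, and call $t$ *bad* if $\|g_t\|>2\lambda$. Let $p$ be the smallest power of two with $26\bar a_p\le\lambda/3$. Let $n\ge p$ be the smallest power of two for which $n\ge\tau$ or $26\Gamma/n\le\lambda/3$. Then

$$
n\le C\left(1+\frac{\sigma^2L}{U\lambda^2}+\min\{\tau,\Gamma/\lambda\}\right). \tag{10}
$$

By Lemma 5, $\|g_I\|\le\lambda$ for every certified block of size $n$ and every certified first block of size $p$. Consider an epoch $\mathcal E$ of length at least two.

*Case 1: $v(\mathcal E)\le\lambda$.* If $|\mathcal E|>p$, its first block of size $p$ is certified, so no step is bad. Otherwise $p\ge2$, and the minimality of $p$ gives $|\mathcal E|\le p\le C\sigma^2L/(U\lambda^2)$.

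*Case 2: $v(\mathcal E)>\lambda$.* Cut the epoch into blocks of size $n$, the last possibly incomplete. All but the last are certified, and a certified block containing a bad step has variation greater than $\lambda$. The number of bad steps is therefore at most

$$
n\big(1+v(\mathcal E)/\lambda\big)\le2n\,v(\mathcal E)/\lambda.
$$

Let $B_\lambda$ be the total number of bad steps in these epochs. The two cases and (10) give

$$
\lambda^2B_\lambda\le C\left(\frac{LN\sigma^2}{U}+V\lambda+\frac{LV\sigma^2}{U\lambda}+V\min\{\tau\lambda,\Gamma\}\right).
$$

By Lemma 3, only the levels $\lambda=2^i\lambda_0\le7\sqrt\kappa V$, $i\ge0$, are needed, and there are at most $L$ of them. Each has $\lambda\ge V/K$, so $V\sigma^2/(U\lambda)\le TV^2/K^2\le T\theta_*^2$.

Steps with $\|g_t\|\le2\lambda_0$ contribute at most $4T\lambda_0^2$. Those with $2\lambda<\|g_t\|\le4\lambda$ contribute at most $16\lambda^2B_\lambda$. Using Lemma 4,

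$$
\sum_t\|g_t\|^2\le C\Big(L^2T\theta_*^2+L\kappa^2V^2+L\min\{\sqrt\kappa\,\tau V^2,\Gamma V\}\Big)\le C\kappa^2L^{10}\Phi.
$$

In the scheduled version, Lemmas 3 and 4 and the audited case of Lemma 5 still hold. Repeat the argument with $n=\max\{p,\tau\}$. The last minimum becomes $\sqrt\kappa\,\tau V^2$. Since $1\le R\le T$, the total is at most $C\kappa^2L^{10}\Phi_{\rm sch}$. ∎

## VI. Matching Lower Bounds

Throughout this section $d=1$, $f(w,z)=(w-z)^2/2$, and $z_{u,t}\sim\mathcal N(y_{u,t},\sigma^2)$. The excess loss is $(w-y_t)^2/2$, where $y_t=\frac1U\sum_uy_{u,t}$. Assumptions 1 and 2 hold with $\mu=1$. For general $\mu$, use the loss $(\mu w-z)^2/(2\mu)$, which divides all regrets by $\mu$.

We draw the means in advance from priors supported on sequences satisfying Assumption 3. A lower bound on the average regret is then a lower bound on the worst case.

### A. The information in a sparse transcript

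Let $Z_{u,t}$, for $u\in[U]$ and $t\in[n]$, be independent $\mathcal N(y,\sigma^2)$ variables. Device $u$ holds the row $Z_u$. Consider a deterministic procedure that writes a public transcript $\Pi$ in a bounded number of moves. The transcript so far determines which device moves and which of two kinds of move it makes:

- The device *offloads* a prescribed entry of $Z_u$ that it has not offloaded before.
- The device chooses, from $Z_u$ and the transcript, either to pass or to *speak* an arbitrary message.

**Lemma 6.** *Suppose that whether $Z_{u,t}$ is offloaded depends only on data from steps before $t$. Suppose also that in every run at most $s$ entries are offloaded and at most $m$ devices speak, where $m\ge1$. Then the laws of $\Pi$ under $y=0$ and $y=\Delta>0$ have total variation distance at most*

$$
C\frac\Delta\sigma\sqrt{s+nm\Lambda}.
$$

*Proof.* Fix $y$. Put $X_{u,t}=(Z_{u,t}-y)/\sigma$, $X_u=\sum_tX_{u,t}$ and $\alpha_u(\Pi)=\mathbb E[X_u\mid\Pi]$. For an event $B$ determined by $\Pi$, differentiating the Gaussian density gives

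$$
\left|\frac{d}{dy}\Pr\nolimits_y(B)\right|=\frac1\sigma\Big|\mathbb E\Big[\mathbf 1_B\sum_u\alpha_u\Big]\Big|\le\frac1\sigma\Big\|\sum_u\alpha_u\Big\|_{L^2}. \tag{11}
$$

The rows $Z_u$ are conditionally independent given $\Pi$. This follows by induction, since each move conditions on a function of one row and the preceding transcript. Hence $\mathbb E[\alpha_u\alpha_{u'}]=\mathbb E[X_uX_{u'}]=0$ for $u\ne u'$, and it remains to bound $\sum_u\mathbb E\alpha_u^2$.

Let $\chi_u$ indicate that device $u$ speaks, and put $q_u=\mathbb E\chi_u$.

*Speaking devices.* Since $X_u\sim\mathcal N(0,n)$, we have $\mathbb E(X_u^2/n-x)_+\le4e^{-x/2}$ for $x\ge0$. Taking $x=2\log U$ and using Jensen's inequality,

$$
\mathbb E[\alpha_u^2\chi_u]\le\mathbb E[X_u^2\chi_u]\le n(2q_u\log U+4/U). \tag{12}
$$

*Silent devices.* Let $\Pi^\circ$ be the transcript obtained when $u$ is forced to pass at every chance to speak. Let $\mathcal F$ be generated by $\Pi^\circ$ and the other devices' rows.

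This modified run accesses $Z_u$ only by reading adaptively chosen entries. Given $\mathcal F$, the unread $X_{u,t}$ are therefore independent standard Gaussians. Write $X_u=X^\circ+X'$ for the sums over read and unread entries, and put $q=\mathbb E[\chi_u\mid\mathcal F]$. Conditionally, $X'$ has mean zero and variance at most $n$, so

$$
\big|\mathbb E[X'(1-\chi_u)\mid\mathcal F]\big|\le\sqrt{nq(1-q)}. \tag{13}
$$

When $\chi_u=0$, we have $\Pi=\Pi^\circ$, and $X^\circ$ equals the sum of the $X_{u,t}$ offloaded in the actual run. By the assumption on offloading, that sum is a martingale. Its second moment is $s_u$, the expected number of entries offloaded by $u$.

Put $W=\alpha_u(\Pi)(1-\chi_u)=\alpha_u(\Pi^\circ)(1-\chi_u)$. Then $\|W\|_{L^2}^2=\mathbb E[\alpha_u(\Pi^\circ)^2(1-q)]$. By (13) and Cauchy–Schwarz,

$$
\begin{aligned}
\|W\|_{L^2}^2=\mathbb E[WX_u]
&\le\|W\|_{L^2}\sqrt{s_u}+\mathbb E\Big[|\alpha_u(\Pi^\circ)|\sqrt{nq(1-q)}\Big]\\
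&\le\|W\|_{L^2}\big(\sqrt{s_u}+\sqrt{nq_u}\big).
\end{aligned}
$$

Thus $\mathbb E[\alpha_u^2(1-\chi_u)]\le2s_u+2nq_u$.

Add (12) and sum over $u$. Since $\sum_us_u\le s$ and $\sum_uq_u\le m$, we get $\sum_u\mathbb E\alpha_u^2\le C(s+nm\Lambda)$ for every $y$. Integrating (11) over $[0,\Delta]$ proves the lemma. ∎

### B. The price of detecting drift

The next bound holds for a larger class than we need. Call a protocol *open* if it is triggered, all devices overhear every report and offloaded sample, and each step's offloading may depend on everything communicated in earlier steps. This class covers device-to-device offloading and contains all protocols of Section III.

**Lemma 7.** *Let $R\le T/512$. For every open protocol with budget $(R,S,M)$, there is an instance satisfying Assumption 3, with the same distribution at all devices in each step, on which*

$$
\mathbb E\,\mathrm{Reg}\ge c\min\left\{\sigma V\sqrt{\frac{T}{Q\Lambda}},\ \frac{TV^2}{R},\ \frac{\sigma^2R^2}{Q\Lambda}\right\}.
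$$

*Proof.* Divide time into $H=\lfloor T/n\rfloor$ slots of length $n=\lfloor T/(512R)\rfloor$. Then $H\ge512R$, $n\ge T/(1024R)$ and $Hn\ge T/2$. For a small absolute constant $c_0$, set

$$
\Delta_0=\frac{c_0\sigma R}{\sqrt{TQ\Lambda}},\quad\Delta=\min\{\Delta_0,V/2\},\quad k=\min\Big\{\Big\lfloor\frac V{2\Delta}\Big\rfloor,H\Big\},\quad p=\frac k{2H}.
$$

*The prior.* A slot is *live* if fewer than $k$ earlier slots were bursts. A live slot is a *burst* with probability $p\le1/2$. All devices have mean $\Delta$ during bursts and mean zero at other times. The variation is at most $2k\Delta\le V$. By Markov's inequality, each slot is live with probability at least $1/2$.

*Many slots use little communication.* The *past* of a slot consists of all earlier means and samples, together with all the protocol's randomness. Given the past, consider the expected numbers of aggregations, offloads and reports in the slot when its mean is zero. Call the slot *cheap* if these are at most $32R/H$, $32S/H$ and $32M/H$, respectively.

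Given any past, the mean is zero with probability at least $1/2$. Averaged over pasts and summed over slots, the three quantities are therefore at most $2R$, $2S$ and $2M$. By Markov's inequality, a uniformly chosen slot is live and cheap with probability at least $1/2-3/16\ge1/4$.

*A burst in such a slot is hard to notice.* Fix a live, cheap slot with its past, a device $u_0$, and a step $t$ of the slot. Write the slot's communication on a public transcript. In each step, record the offloads, then let each device in turn report or pass, and then let each call an aggregation or pass. A call by the cloud is determined by this transcript.

Stop early at the first call for an aggregation, just before the number of offloads exceeds $S/R$, or just after the number of reports exceeds $M/R$. Under mean zero, each cause has probability at most $1/16$. At the end, whether or not we stopped early, let $u_0$ speak all its samples from the slot.

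Lemma 6 applies with $s=S/R$ and $m=M/R+2$, and

$$
s+nm\Lambda\le TQ\Lambda/R^2.
$$

For small $c_0$, the transcript laws under means $0$ and $\Delta$ thus have total variation distance at most $1/2$.

Let $B$ be the event that there is no early stop and $w_{u_0,t}\le\Delta/2$. The transcript determines $B$, so

$$
\Pr\nolimits_0(w_{u_0,t}>\Delta/2)+\Pr\nolimits_\Delta(w_{u_0,t}\le\Delta/2)\ge\Pr\nolimits_0(B^c)-\tfrac3{16}+\Pr\nolimits_\Delta(B)\ge\tfrac14.
$$

The conditional expected excess loss of $w_{u_0,t}$ is therefore at least $p\Delta^2/32$. Summing over slots and steps and averaging over devices gives

$$
\mathbb E\,\mathrm{Reg}\ge kn\Delta^2/256.
$$

If $k=\lfloor V/(2\Delta)\rfloor$, this is at least $cTV\Delta/R$, which yields the minimum of the first two terms. Otherwise $k=H$ and $\Delta=\Delta_0$. The bound is then at least $cT\Delta_0^2$, which yields the third. ∎

### C. Completing the proof of Theorem 1

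We return to the protocols of Section III. When we use $H\le T$ slots below, each has length $n=\lfloor T/H\rfloor$, so $Hn\ge T/2$.

*1) The centralized terms:* These bounds are standard (compare [8]). A constant common mean $\pm V$ with a random sign costs at least $V^2/2$ in the first step. This also covers $TV^2/K^2$ when $K>T$.

If $K\le T$, take $H=\lceil K\rceil$ and $\Delta=V/H$. Give each slot an independent uniform common mean in $\{0,\Delta\}$, and keep the last value afterwards. The variation is at most $V$. The two laws of a slot's data have Kullback–Leibler divergence $Un\Delta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, each step in a slot costs at least $c\Delta^2$. The total is at least $cTV^2/K^2$.

*2) The price of delivering models:* Call $\lfloor U/2\rfloor$ devices *blind* and give them mean zero throughout. Give the others mean $Uy_t/\lceil U/2\rceil$. The global mean is then $y_t$, and $v_t=|y_{t+1}-y_t|$.

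If $4R>T$, both $TV^2/R^2$ and $TV^2/R$ are at most $4V^2$. Otherwise take $H=4R$ and $\Delta=V/H$, and draw $y_t$ by slots as in part 1.

Consider the model a blind device would serve if no aggregation had occurred since the start of the slot. It is independent of the slot's mean, so it errs by at least $\Delta/2$ with probability at least $1/2$. A uniformly chosen slot contains an aggregation with probability at most $1/4$. Averaged over the steps in the slots, the served model therefore errs by at least $\Delta/2$ with probability at least $1/4$. At least a third of the devices are blind, so the regret is at least $cTV^2/R^2$.

*3) Scheduled protocols:* Keep the blind devices and the $H=4R$ slots. Let $y_t$ vanish except in one uniformly chosen slot, where it equals $\pm V/2$ with a random sign.

Couple this run with the run in which all means vanish. They agree until the chosen slot begins. Because the protocol is scheduled, they also agree on whether that slot contains an aggregation. With probability at least $3/4$ it contains none, and then the blind devices' models in the slot are independent of the sign. The regret is at least $cnV^2\ge cTV^2/R$. Together with part 1, this proves the bound on $\mathcal R_{\rm sch}$.

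*4) Triggered protocols:* If $R>T/512$, the last term of (1) is at most $512V^2$, so parts 1 and 2 suffice. Otherwise, note that

$$
\max\left\{\frac{\sigma^2R^2}{Q\Lambda},\frac{TV^2}{R^2}\right\}\ge\sigma V\sqrt{\frac T{Q\Lambda}},
$$

since the right side is the geometric mean of the two entries. Lemma 7 and part 2 thus give a lower bound of $c\min\{\sigma V\sqrt{T/(Q\Lambda)},TV^2/R\}$. The largest of our four lower bounds is at least their average, which is at least $c\Phi/\sqrt\Lambda$. ∎

## VII. Concluding Remarks and Future Work

For smooth PL losses with sub-Gaussian noise and bounded gradient variation, we determined the minimax trade-off between dynamic regret and three forms of communication, up to logarithmic and condition-number factors. Over long horizons, aggregation and raw-data offloading need about $U$ times as many transmissions as a protocol that also uses staggered reports. The cause is statistical: the detection bound of Lemma 7 holds with identical devices, no delays and unlimited computation.

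The results have limits. We have not optimized the factor $\kappa^2L^{10}$ and report no experiments, so the advantage at practical sizes is untested. Assumption 3 measures drift uniformly over all models, which excludes, for example, a changing covariance in unconstrained least squares. The blind-device bounds use the fact that devices hear nothing between aggregations. Finally, EdgeWatch computes one gradient per sample on each device. Our lower bounds remain valid under the computation limits considered in [2], but the optimal trade-off under those limits, or with time-varying prices, remains open.
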